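# Convergence without manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequence of averages is an algorithm of Kaul and Gordon for training smooth lists of halfspaces. Their convergence theorem says that a smoothed version almost surely drives every training weight to zero, and their argument goes through the stable manifold theorem. We give a short proof using compactness, power series in one variable, and Fubini's theorem. It also covers the unsmoothed algorithm, which they left open, and shows that its weights decay geometrically. The only case excluded is dimension one, where the theorem is false. Separately, we show that their $O(n/\epsilon^2)$ sample bound for unrestricted smooth lists is false.

## 1. Introduction

A learner receives $m$ independent examples $(\xi_i,\ell_i)\in\mathbb R^n\times\{-1,1\}$ from a distribution $\mathcal D$. The quality of a predictor $f:\mathbb R^n\to[-1,1]$ is measured by its true and training correlations:

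$$\chi(f)=\mathbf E\,\big(f(\xi)\ell\big),\qquad \hat\chi(f)=\frac1m\sum_{i=1}^m f(\xi_i)\ell_i .$$

Kaul and Gordon (2017) build a predictor one halfspace at a time, using the *sequence of averages* (SoA) in figure 1. The weight $y_i$ is the probability that the list built so far declines to classify the $i$th normalized input. Training should send all these weights to zero. The danger is that the weighted examples cancel, at some iteration or in the limit, while some weight remains.

> **Training.** Set $x_i=\ell_i\xi_i/\|\xi_i\|$ and $y_i=1$. For $t=1,\dots,T$: compute $v=\sum_i y_ix_i$, store $w_t=\beta v/\|v\|$, and multiply each $y_i$ by $e^{-|\langle w_t,x_i\rangle|}$.
>
> **Prediction on $\xi$.** Visit $w_1,\dots,w_T$ in order. Element $t$ passes with probability $e^{-|\langle w_t,\xi\rangle|}$, and otherwise answers $\operatorname{sgn}\langle w_t,\xi\rangle$. If all pass, answer with a fair coin.

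*Figure 1: SoA with step size $\beta>0$, and the smooth list it produces. Inputs are normalized and labels are absorbed into them.*

Three lines of earlier work bear on this problem.

**Stable manifolds** explain why gradient descent avoids strict saddle points (Lee et al., 2016; Panageas and Piliouras, 2016). Kaul and Gordon adapt this method for their Theorem 3, and theirs is the only earlier argument for it that we know. They smooth the update, compute its Jacobian, and study its singular set and eigenvalues. They then invoke the center-stable manifold theorem (Shub, 1987), a theorem on preimages of null sets (Ponomarev, 1987), a reduction for zero coordinates, and a covering argument. We use none of these steps.

**Analyticity** can show that an iteration almost never hits a bad point exactly. Razborov (2022, Appendix A) fixes the activation patterns of a ReLU network and reduces to the zeros of a polynomial. Crăciun and Ghoshdastidar (2025) use piecewise analyticity and analytic paths to show that gradient descent maps are nonsingular for almost every step size. We also enumerate sign patterns and restrict to a path. Our path moves all examples into one halfspace, which rules out identical cancellation for every pattern and every step size.

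**Boosting** analyses turn a uniform gain per round into geometric decay of the total weight (Freund and Schapire, 1997). We follow this outline. For SoA the uniform gain comes from general position, with no weak learning assumption.

### 1.1 Our contributions

*Why does SoA converge?* Kaul and Gordon smooth the absolute value to

$$z_L(a)=\frac1L\log\cosh(La),\qquad\text{so that}\qquad 0\le |a|-z_L(a)\le \frac{\log 2}{L}. \tag{1}$$

Their theorem statement puts $z_L$ into figure 1, while their proof puts it into a dual form of the update. These two smoothings differ, so we treat both. They are written out as (2) and (3) in section 3.

**Theorem 1** *Let $n\ge2$, $m\ge 1$ and $\beta>0$. Suppose the inputs have a Lebesgue density. The labels may depend on the inputs arbitrarily.*

*(a) Let $y(T)$ be the weights after $T$ iterations of unsmoothed SoA, or of smoothing (2) with any fixed $L>0$. With probability 1, there is a $q<1$ such that $\|y(T)\|_1\le mq^T$ for all $T$.*

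*(b) Let $y^L(T)$ be the weights under either smoothing. With probability 1, $y^L(T)\to0$ as $L,T\to\infty$, jointly or in either order.*

Part (b) is Theorem 3 of Kaul and Gordon, whose approximation error is $(\log2)/L$. Part (a) is obtained on the way to it.

Their statement omits the condition $n\ge2$, but it is necessary. Take $n=1$, $m=2$, and labels that are independent fair coins. With probability $1/2$ we have $x_1=-x_2$, and then no version of the algorithm can take its first step.

*Is unbounded depth statistically free?* Their Theorem 1 asserts that, for inputs with a density, $m=O(n/\epsilon^2)$ examples make the expected uniform deviation over all smooth lists at most $\epsilon$. That statement has a counterexample.

**Theorem 2** *Let $\mathcal F$ be the class of all smooth lists on $\mathbb R^n$, for any $n\geq 1$. There is a distribution whose inputs have a density on the unit ball such that, for every $m\ge1$,*

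$$\mathbf E\sup_{f\in\mathcal F}\big(\chi(f)-\hat\chi(f)\big)\ \ge\ \frac1{4\log_2(2m+1)} .$$

The two proofs are independent. Theorem 1 needs only sections 3 and 5.1.

## 2. Smooth lists of halfspaces

A smooth list is given by any finite sequence $w_1,\dots,w_T\in\mathbb R^n$. We identify it with the function $f(\xi)\in[-1,1]$ equal to its expected answer in figure 1. Element $k$ supplies the answer with probability

$$p_k(\xi)=e^{-\sum_{j<k}|\langle w_j,\xi\rangle|}\,\big(1-e^{-|\langle w_k,\xi\rangle|}\big).$$

### 2.1 Unrestricted smooth lists need more data than halfspaces

Suppose the $w_k$ are parallel and their lengths grow rapidly. An input whose component along them is a few times $1/\|w_k\|$ is then usually answered by element $k$. The list can therefore memorize one label at each scale. Section 5.2 spreads the inputs over infinitely many scales with a slowly decaying tail, as in the classical slow-rate constructions (Devroye, 1982). Deviation $\epsilon$ then requires exponentially many examples in $1/\epsilon$.

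These lists have unbounded norm, so they do not bear on Kaul and Gordon's norm-bounded Theorem 2.

## 3. The sequence of averages

For weights $y\in[0,\infty)^m$, write $v(y)=\sum_iy_ix_i$. When $v(y)\neq0$, one iteration is

$$y_i\leftarrow y_i\,e^{-\rho(\beta\langle g,x_i\rangle)},\qquad g=\frac{v(y)}{\|v(y)\|}. \tag{2}$$

Here $\rho=|\cdot|$ for unsmoothed SoA and $\rho=z_L$ for its smoothing. In both cases $\rho$ is continuous, even, and positive except at $\rho(0)=0$. The function $z_L$ is also real analytic.

The dual smoothing is

$$y_i\leftarrow y_i\,e^{-\beta z_L(\langle v(y),x_i\rangle)/\|v(y)\|}. \tag{3}$$

This is Kaul and Gordon's map $\phi$, since the Gram matrix $K$ of the $x_i$ satisfies $(Ky)_i=\langle v(y),x_i\rangle$ and $y^\top Ky=\|v(y)\|^2$. Scaling $K$ by a constant $c>0$ only replaces $(\beta,L)$ with $(\beta\sqrt c,cL)$.

**Definition 3** *A run gets stuck if $v(y(t))=0$ for some $t\ge0$, after which its weights stay fixed. The $x_i$ are in general position if any $n$ or fewer of them are linearly independent.*

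There is a reason to avoid linearizing at stuck points. Suppose $v(y)=0$ and $y_i>0$, and add a small $s$ to $y_i$. The $i$th coordinate of (3) becomes $y_i+s-\frac12\beta Ly_i|s|+O(s^2)$. So $\phi$ is not differentiable there, contrary to Lemma 9 of Kaul and Gordon.

### 3.1 Convergence

The proof of theorem 1 consists of four lemmas, all proved in section 5.1. The first says that every step removes a fixed fraction of the total weight, however small $v(y)$ is. The reason is that a nonzero sum cannot be orthogonal to all of its terms.

**Lemma 4** *Contraction: if the $x_i$ are in general position, there is a $q<1$ such that update (2) multiplies $\|y\|_1$ by at most $q$ whenever $y\geq 0$ and $v(y)\ne0$.*

It remains to exclude exact cancellation at a finite time. We vary the data along a line, because in one variable normalization preserves analyticity up to sign. This fact is classical; the same device continues Frenet frames through zeros of finite order (see, e.g., Taylor, n.d.).

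**Lemma 5** *Analytic direction: let $V:\mathbb R\to\mathbb R^n$ be real analytic and not identically zero. Then $V$ has countably many zeros, and there is an analytic $G:\mathbb R\to\mathbb R^n$ with $G(s)=\pm V(s)/\|V(s)\|$ wherever $V(s)\neq 0$.*

The sign does not affect (2), since $\rho$ is even. Far along our line, all the examples lie in one open halfspace, where positive weights cannot cancel. Analyticity carries this conclusion to almost every point of the line.

**Lemma 6** *Never stuck: let $n\ge2$, and fix $\beta$ and $\rho$. For Lebesgue-almost every $(a_1,\dots,a_m)\in(\mathbb R^n)^m$, the run of (2) on $x_i=a_i/\|a_i\|$ never gets stuck.*

Lemmas 4 and 6 give part (a). Part (b) then follows from continuity over finitely many steps.

**Lemma 7** *Vanishing smoothing: suppose the unsmoothed run never gets stuck and $y(T)\to0$. Then, for either smoothing, $y^L(T)\to0$ as $L,T\to\infty$, jointly or in either order.*

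## 4. Conclusion

SoA converges because general position makes each step contract the total weight, and because exact cancellation has probability zero. Two questions remain.

*How deep must the list be?* By theorem 1(a), depth $\lceil\log(1/\delta)/\log(1/q)\rceil$ brings the average training weight down to $\delta$. Our $q$ depends on the sample. Its typical size for natural distributions would be worth knowing.

*Do the lists produced by SoA generalize?* Theorem 2 rules out the proposed bound for all smooth lists. It does not rule out a good bound for the particular lists that the algorithm selects.

## References

A. Crăciun and D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466, 2025.

L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4(2):154–157, 1982.

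Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

S. Kaul and G. J. Gordon. Depth without distress. Manuscript, 2017.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *Conference on Learning Theory*, pages 1246–1257, 2016.

I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. arXiv preprint, 2016.

S. P. Ponomarev. Submersions and preimages of sets of measure zero. *Siberian Mathematical Journal*, 28(1):153–163, 1987.

A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323, 2022.

M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

M. Taylor. Frenet frames on curves in two and three dimensions. Notes, University of North Carolina, n.d.

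## 5. Appendix

### 5.1 Proof of theorem 1

**Proof of contraction.** The set

$$C=\big\{(y,g):\ y\ge0,\ \ \|y\|_1=1,\ \ \|g\|=1,\ \ v(y)=\|v(y)\|\,g\big\}$$

is compact and nonempty. It includes the pairs with $v(y)=0$ and $g$ any unit vector. On $C$, the continuous function

$$F(y,g)=\sum_i y_i\,e^{-\rho(\beta\langle g,x_i\rangle)}$$

is at most 1. Suppose $F(y,g)=1$. Then every $x_i$ with $y_i>0$ lies in the hyperplane $g^\perp$. By general position there are fewer than $n$ such vectors, so they are independent and $v(y)\ne0$. But

$$\|v(y)\|=\langle g,v(y)\rangle=\sum_iy_i\langle g,x_i\rangle=0,$$

a contradiction. Hence $q=\max_CF<1$. Update (2) multiplies $\|y\|_1$ by $F(y/\|y\|_1,g)\le q$. ∎

**Proof of analytic direction.** By the identity theorem, $V$ has finitely many zeros in each bounded interval. Near a zero $s_0$, write $V(s)=(s-s_0)^kW(s)$ with $W$ analytic and $W(s_0)\ne0$. Then $W/\|W\|$ is analytic near $s_0$, and for nearby $s\neq s_0$,

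$$\frac{V(s)}{\|V(s)\|}=\operatorname{sgn}(s-s_0)^k\,\frac{W(s)}{\|W(s)\|}.$$

On each interval between zeros set $G=\pm V/\|V\|$, switching the sign exactly at the zeros with odd $k$. Near any zero, $G$ then equals $W/\|W\|$ on both sides or $-W/\|W\|$ on both sides. So it extends analytically to $\mathbb R$. ∎

**Proof of never stuck.** Fix a unit vector $u$. Since $n\ge2$, for almost every $a=(a_1,\dots,a_m)$ no $a_i$ lies on the line $\mathbb Ru$. Fix such an $a$. The curves

$$x_i(s)=\frac{a_i+su}{\|a_i+su\|}$$

are analytic on all of $\mathbb R$. For any analytic $Y:\mathbb R\to(0,\infty)^m$, put

$$V_Y(s)=\sum_iY_i(s)\,x_i(s).$$

When $s>\max_i\|a_i\|$, every term has positive inner product with $u$. So $V_Y$ is not identically zero. By lemma 5, it has countably many zeros and an analytic direction $G_Y$.

*Claim. For each $t\geq 0$ there is a finite set $\mathcal Y_t$ of analytic maps $\mathbb R\to(0,\infty)^m$ with the following property. For all but countably many $s$, the run on $x_1(s),\dots,x_m(s)$ has $y(t)\in\{Y(s):Y\in\mathcal Y_t\}$.*

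For $t=0$, take the constant map $(1,\dots,1)$. Given $\mathcal Y_t$, also discard the zeros of $V_Y$ for all $Y\in\mathcal Y_t$. At each remaining $s$, the run has $y(t)=Y(s)$ and $g=\pm G_Y(s)$ for some $Y\in\mathcal Y_t$. Since $\rho$ is even,

$$y_i(t+1)=Y_i(s)\,e^{-\rho(\beta\langle G_Y(s),\,x_i(s)\rangle)} .$$

If $\rho=z_L$, the right side defines a positive analytic map on $\mathbb R$, which we put in $\mathcal Y_{t+1}$. If $\rho=|\cdot|$, we put in all $2^m$ positive analytic maps

$$s\mapsto\Big(Y_i(s)\,e^{-\sigma_i\beta\langle G_Y(s),\,x_i(s)\rangle}\Big)_{i\le m},\qquad \sigma\in\{-1,1\}^m .$$

Doing this for each $Y\in\mathcal Y_t$ proves the claim.

Outside the claim's exceptional sets, a run can get stuck only at a zero of some $V_Y$ with $Y\in\bigcup_t\mathcal Y_t$. So it gets stuck for only countably many $s$.

Let $B\subset(\mathbb R^n\setminus\{0\})^m$ be the set of data on which the run gets stuck. It is Borel, because each $y(t)$ is a Borel function of the data. With $\mathbf u=(u,\dots,u)$, we have shown that $\{s:a+s\mathbf u\in B\}$ is countable for almost every $a$. Translation invariance and Fubini's theorem give

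$$\operatorname{vol}(B)=\int_0^1\!\!\int \mathbf 1_B(a+s\mathbf u)\,da\,ds=\int\!\!\int_0^1\mathbf 1_B(a+s\mathbf u)\,ds\,da=0 .\qquad ∎$$

**Proof of vanishing smoothing.** We first show by induction that $y^L(t)\to y(t)$ as $L\to\infty$, for each fixed $t$. At $t=0$ they are equal. If it holds at $t$, then $v(y^L(t))\to v(y(t))\ne0$. By (1), the smoothed exponents in (2) and (3) both tend to the unsmoothed exponent, so it holds at $t+1$.

Given $\delta>0$, choose $T_0$ with $\|y(T_0)\|_1<\delta$. Then choose $L_0$ with $\|y^L(T_0)\|_1<\delta$ for all $L\ge L_0$. Weights never increase, so $\|y^L(T)\|_1<\delta$ for all $L\ge L_0$ and $T\ge T_0$. This is the joint limit. The limit in $L$ alone exists by the induction, and the limit in $T$ alone exists by monotonicity. Hence both iterated limits are also zero. ∎

**Proof of the theorem.** The vectors $a_i=\ell_i\xi_i$ are independent. Each has a density, since for any null set $N$,

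$$\mathbf P(a_i\in N)\le\mathbf P\big(\xi_i\in N\cup(-N)\big)=0 .$$

So $(a_1,\dots,a_m)$ has a density, and by lemma 6 the run of (2) almost surely never gets stuck. General position also holds almost surely, because the span of fewer than $n$ vectors is a null set. Lemma 4 now applies at every iteration and gives $\|y(T)\|_1\le mq^T$. This proves (a). Its unsmoothed case, together with lemma 7, proves (b). ∎

### 5.2 Proof of theorem 2

For $k\ge1$, let

$$\pi_k=\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)} .$$

These numbers sum to 1. They decrease because $1/\log_2$ is convex on $(1,\infty)$, so $\pi_k\le1/k$.

To draw an example, first pick a *level* $k$ with probability $\pi_k$. Then draw $\xi$ uniformly from the part of the unit ball where the first coordinate lies in $[100^{-k},2\cdot100^{-k}]$. Let $\ell$ be an independent fair sign, so that $\chi(f)=0$ for every $f$.

Call a training example *lone* if no other training example has its level. Set $\sigma_k=-\ell_i$ if level $k$ contains a lone example $i$, and $\sigma_k=1$ otherwise. Let $f$ be the list with

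$$w_k=3\cdot100^k\,\sigma_k\,(1,0,\dots,0),$$

where $k$ runs from 1 to the largest level in the sample.

An input $\xi$ at one of these levels $k$ has $\sum_{j<k}|\langle w_j,\xi\rangle|\le6/99$ and $|\langle w_k,\xi\rangle|\ge3$. So element $k$ answers, with sign $\sigma_k$, with probability

$$p_k(\xi)\ge 1-\tfrac6{99}-e^{-3}>\tfrac34 .$$

Thus $\sigma_kf(\xi)\ge1/2$, and each lone example contributes at least $1/(2m)$ to $-\hat\chi(f)$.

Conditionally on all the inputs, the labels of the other examples are fair signs independent of $f$. They contribute zero in expectation. Finally, $(1-\pi_k)^{m-1}\ge1-m\pi_k\ge1/2$ for $k\ge2m$. Therefore

$$\mathbf E\big(\chi(f)-\hat\chi(f)\big)\ \ge\ \frac12\sum_{k\ge1}\pi_k(1-\pi_k)^{m-1}\ \ge\ \frac14\sum_{k\ge2m}\pi_k\ =\ \frac1{4\log_2(2m+1)} .$$

Since $f\in\mathcal F$ for every sample, the same bound holds for the supremum. ∎
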